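# Accelerated Convergence to the Optimal Noise Floor without Knowledge of the Problem Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a backtracking momentum method for minimizing an $L$-smooth, $\mu$-strongly convex function whose gradient is computed with an error of norm at most $\bar\epsilon_g$. The method is given neither $\mu$ nor $L$, and it never compares function values. We prove that it converges linearly, at the accelerated rate $\exp(-\Omega(k\sqrt{\mu/L}))$, to the neighborhood in which the optimality gap is at most $\bar\epsilon_g^2/(2\mu)$. A lower bound shows that this neighborhood is exactly optimal and that the exponent is optimal up to an absolute constant. The result improves both the rate and the limiting accuracy in the line search theorem of Berahas, Byrd and Nocedal.

## 1. Introduction

Backtracking allows an optimization method to work without knowing the curvature of the objective. In the presence of noise, the known guarantees pay for this convenience with a loss of accuracy. Let $\phi$ be $L$-smooth and $\mu$-strongly convex, with minimum value $\phi^\star$ and condition number $\kappa=L/\mu$. Suppose that its values and gradients are computed with errors of size at most $\bar\epsilon_f$ and $\bar\epsilon_g$. The main theorem of Berahas, Byrd and Nocedal [2, Theorem 4.2] concerns the gradient method with an Armijo test that is relaxed by a parameter $\epsilon_A>\bar\epsilon_f$. It states that $\phi(x_k)-[\phi^\star+\bar\eta]$ contracts at each iteration by the factor

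$$
1-\frac{2c_1\tau(1-\beta)^2}{\kappa},\qquad\text{where}\quad
\bar\eta=\frac{\bar\epsilon_g^2}{2\mu\beta^2}+\frac{\kappa\,(\epsilon_A+\bar\epsilon_f)}{c_1\tau(1-\beta)^2}. \tag{1.1}
$$

Here $c_1$ and $\tau$ are line search constants and $0<\beta\le(1-2c_1)/(1+2c_1)$. Thus the number of iterations is proportional to $\kappa$, and the noise in the function is amplified by $\kappa$. Moreover, the first term of $\bar\eta$ approaches $\bar\epsilon_g^2/(2\mu)$ only as $\beta\to1$, and in that limit the rate degenerates and the second term diverges.

In this paper we show that a different backtracking method removes all three losses. After a short initialization and $k$ further gradient evaluations, it returns a point $\bar x_k$ with

$$
\phi(\bar x_k)-\phi^\star\le\frac{\bar\epsilon_g^2}{2\mu}+\mathrm{poly}(\kappa)\,e^{-ck/\sqrt\kappa}\,\big(\phi(x_0)-\phi^\star\big), \tag{1.2}
$$

where $c>0$ is an absolute constant. The only input is $x_0$, provided that the initial gap is at least four times the limiting one. For arbitrary starting points, a similar bound holds if the user supplies any overestimate of $\bar\epsilon_g$. That overestimate affects the cost logarithmically and has no effect on the limiting accuracy.

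The difficulty is that a failed test may be caused either by a long step or by noise, and the method cannot tell which. We design a test for which the distinction is unnecessary. The method proceeds in cycles of decreasing momentum and averages the iterates of each cycle. If the steplength is too long, a cycle still contracts the excess over $\phi^\star+\bar\epsilon_g^2/(2\mu)$, up to an error controlled by a computable quantity $\Gamma$. If the steplength is appropriate, the same quantity enters with a negative sign. A large value of $\Gamma$ therefore means either that the steplength should be reduced or that a damped step reaches the optimal neighborhood. One action is correct in both situations.

The remainder of this section reviews earlier work. Section 2 describes the method. Section 3 contains the convergence analysis and the lower bound, and Section 4 discusses the scope of the results.

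### 1.1. Background

The analysis in [2] has been extended to more general oracles by Berahas, Cao and Scheinberg [3, 4], and to BFGS updating in [14, 18]. These guarantees are not accelerated. Vasin, Tyurin and Gasnikov [16] study methods that adapt to unknown smoothness and error parameters. In their bound for adaptive gradient descent, the limiting error carries a factor that depends on the initial guesses.

Accelerated methods with inexact gradients are studied in [5, 13, 15]. When $\mu$ and $L$ are known, acceleration is now understood to be compatible with a limiting error of order $\bar\epsilon_g^2/\mu$; see the account in [6, Section 2.3.2]. The accelerated adaptive search of Zhang, Liao, Han and Guo [19] dispenses with $L$. However, it takes $\mu$ and bounds on the noise as inputs, and it assumes that errors in function differences shrink with the trial steplength.

With exact gradients, unknown constants can be handled by testing whether the gradient decays at the predicted rate [9, 12], and our acceptance test descends from this idea. Restart schemes based on grid search tolerate noise, at the cost of logarithmic factors and of convergence to a multiple of the noise level [1]. To our knowledge, no earlier method attains the exact level $\bar\epsilon_g^2/(2\mu)$ at the accelerated rate without knowing $\mu$ and $L$.

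Several other ingredients are borrowed. Our initialization uses the lengthening of difference intervals from [14, 18]. Momentum that decreases toward a fixed horizon appears in the method of Kim and Fessler [7], and its relation to Nesterov's method by time reversal is studied in [8]. Linearly decaying averaging weights have been used for Hamiltonian flows [17]. Our rule for combining two candidate outputs is in the spirit of Lepski's method [10].

## 2. Optimization with Noisy Gradients

We wish to minimize $\phi:\mathbb R^n\to\mathbb R$ using approximate gradients

$$
g(x)=\nabla\phi(x)+e(x).
$$

The errors are bounded but otherwise arbitrary, and they may differ between calls at the same point. Finite differences of a noisy function are one example. All norms are Euclidean.

### 2.1. The Initial Steplength

Let $\epsilon_U\ge0$ be an optional overestimate of the gradient error, with default value $0$. We evaluate $g(x_0)$ once and set

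$$
E=\max\{\epsilon_U,\|g(x_0)\|\}. \tag{2.1}
$$

We then fix a unit vector $u$ and try $l=1,2,4,\dots$ until $\Delta=\|g(x_0+lu)-g(x_0)\|$ is at least $4E$. The initial steplength is

$$
\alpha_0=l/(6\Delta). \tag{2.2}
$$

### 2.2. The Momentum Cycle

Define the momentum coefficients and averaging weights

$$
b_j=1-\frac5j,\qquad w_6=21,\qquad w_j=j\ \ (j\ge7),\qquad W_j=\sum_{i=6}^jw_i=\frac{j(j+1)}2 .
$$

The procedure `Cycle`$(x,\alpha,N)$ is indexed by a counter that runs downward. It sets $z_{N+1}=x$ and $s_{N+1}=0$, and for $j=N,N-1,\dots,6$ it computes

$$
y_j=z_{j+1}+b_js_{j+1},\qquad g_j=g(y_j),\qquad z_j=y_j-\alpha g_j,\qquad s_j=z_j-z_{j+1}. \tag{2.3}
$$

It returns

$$
x_+=\frac1{W_N}\sum_{j=6}^Nw_jz_j,\qquad
\Gamma=\frac1{N^2W_N}\sum_{j=6}^N\Big(j^2\|g_j\|^2+\frac{j}{\alpha^2}\|s_{j+1}\|^2\Big). \tag{2.4}
$$

A cycle uses fewer than $N$ gradient evaluations.

### 2.3. Specification of the Method

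A cycle is accepted if $\Gamma$ lies below a threshold $T$, which is then lowered. Otherwise the method takes a damped step, halves $\alpha$ and raises $T$. After $2\log_2N$ rejections it starts again with cycles twice as long. We call each pass through the outer loop a *phase*.

**Algorithm 1: Backtracking Momentum Method**

**Inputs:** $x_0$ (initial iterate), $\epsilon_U$ (optional).

1. Compute $E$ and $\alpha_0$ by (2.1)–(2.2). Set $p=x_0$ and $\rho=143/144$.
2. **For** $N=8,16,32,\dots$:
   - Set $x=x_0$, $\alpha=\alpha_0$ and $T=24E^2$.
   - **While** $\alpha>\alpha_0/N^2$:
     - Compute $(x_+,\Gamma)=$ `Cycle`$(x,\alpha,N)$.
     - **If** $\Gamma\le T$ (*accept*), set $x\leftarrow x_+$ and $T\leftarrow\rho T$.
     - **Else** (*reject*), set $x\leftarrow x+(T/\Gamma)(x_+-x)$, and then $\alpha\leftarrow\alpha/2$ and $T\leftarrow2^{19}T$.
   - Set $p\leftarrow x$.

The method can be stopped at any time. Let $\gamma$ be the smallest norm of any approximate gradient computed so far, and let $\hat x$ be the point at which it was computed. With the current values of $N$ and $p$, the output is

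$$
\bar x=\text{the projection of }p\text{ onto }\{x:\|x-\hat x\|\le\delta\},\qquad \delta=\alpha_0N^2\sqrt{3E\gamma}. \tag{2.5}
$$

We write $\bar x_k$ for the output after $k$ gradient evaluations in Step 2. The method stores a fixed number of vectors and performs $O(n)$ arithmetic operations per evaluation.

## 3. Convergence Analysis

We first study one cycle with a fixed steplength, which may be far too long. We then analyze the backtracking procedure, and finally show that the resulting bounds are optimal. We use the first two assumptions of [2]. The third, which bounds the noise in function values, is not needed.

**A.1 (Strong Convexity).** The function $\phi$ is twice continuously differentiable, and $\mu I\preceq\nabla^2\phi(x)\preceq LI$ for all $x$, with $\mu>0$. Its minimizer is denoted by $x^\star$.

**A.2 (Bounded Gradient Error).** For some $\bar\epsilon_g>0$, every evaluation satisfies $\|g(x)-\nabla\phi(x)\|\le\bar\epsilon_g$.

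We measure progress by

$$
\psi(x)=2\mu\big(\phi(x)-\phi^\star\big)-\bar\epsilon_g^2,
$$

so that the target neighborhood is $\{\psi\le0\}$. By strong convexity, for $\lambda\in[0,1]$,

$$
\psi\big((1-\lambda)x+\lambda y\big)\le(1-\lambda)\psi(x)+\lambda\psi(y)-\mu^2\lambda(1-\lambda)\|x-y\|^2. \tag{3.1}
$$

Since $2\mu(\phi(x)-\phi^\star)\le\|\nabla\phi(x)\|^2\le(\|g(x)\|+\bar\epsilon_g)^2$, we also have

$$
\psi(x)\le\|g(x)\|\big(\|g(x)\|+2\bar\epsilon_g\big). \tag{3.2}
$$

### 3.1. Fixed Steplength Analysis

The analysis uses multipliers that depend on the unknown number $q=\alpha\mu$. Set $D_5=S_5=0$ and, for $j\ge6$,

$$
A_j=W_j-S_{j-1},\qquad D_j=qA_j+(1-q)b_{j-1}D_{j-1},\qquad S_j=S_{j-1}+D_j. \tag{3.3}
$$

In particular,

$$
A_6=w_6,\qquad A_{j+1}=A_j-D_j+(j+1),\qquad A_j-D_j=W_j-S_j. \tag{3.4}
$$

The purpose of the averaging weights is to keep these multipliers positive no matter how large $qN^2$ is.

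**Lemma 3.1.** *Let $0<q\le1/4$ and $N\ge8$. Then:*

*(a) $0<D_j\le\min\{A_j,2j\}$ and $A_j\le W_j$ for all $j\ge6$;*

*(b) $qA_j^2\le8jD_j$ for all $j\ge6$;*

*(c) $qN^2/(64+8qN^2)\le S_N/W_N\le1$.*

*Proof.* (a) Define

$$
U_j=j-D_j,\qquad V_j=6-\frac q{1-q}(A_j-D_j),\qquad Y_j=b_jU_j+V_j .
$$

By (3.3) and (3.4),

$$
D_{j+1}=(1-q)(6-V_j)+q(j+1)+(1-q)(j-5-b_jU_j)=j+1-(1-q)Y_j ,
$$

and $A_{j+1}-D_{j+1}=A_j-D_j+U_{j+1}$. Therefore

$$
U_{j+1}=(1-q)Y_j,\qquad V_{j+1}=V_j-qY_j .
$$

This is Nesterov's iteration on a scalar quadratic, and its usual potential decreases:

$$
qU_{j+1}^2+V_{j+1}^2=V_j^2+q\big[(1-q+q^2)Y_j^2-2V_jY_j\big]\le V_j^2+q(Y_j-V_j)^2\le V_j^2+qU_j^2 .
$$

Initially $U_6=V_6=6-21q\in[0,6(1-q)]$, so the potential never exceeds $36(1+q)(1-q)^2\le36$. Hence $|V_j|\le6$, which gives $D_j\le A_j$.

It also gives $|U_{j+1}|\le b_j|U_j|+6$. By induction $|U_j|\le j$, that is, $0\le D_j\le2j$. Now (3.4) shows that $A_j>0$, and (3.3) shows that $D_j\ge qA_j>0$ and $A_j\le W_j$.

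(b) For $j=6$ we have $qA_6^2=21D_6$. Let $j\ge7$ and assume the claim for $j-1$. Since $A_{j-1}\ge\max\{0,A_j-j\}$, we have $A_{j-1}^2\ge A_j^2-2jA_j$. Using $b_{j-1}\ge1-6/j$, we obtain

$$
\begin{aligned}
8jD_j&\ge8jqA_j+q(1-q)(1-6/j)A_{j-1}^2\\
&\ge8jqA_j+q\big[(1-q-6/j)A_j^2-2jA_j\big]\\
&=qA_j^2+qA_j\big(6j-qA_j-6A_j/j\big).
\end{aligned}
$$

The last term is nonnegative, because $qA_j\le D_j\le2j$ and $6A_j/j\le3(j+1)\le4j$.

(c) The upper bound follows from $D_N\le A_N$ and (3.4). For the lower bound, note that $\sum_{j=6}^NW_j/j\le W_N$ and

$$
\sum_{j=6}^N\frac{W_j^2}j=\frac14\sum_{j=6}^N(j^3+2j^2+j)\ge\frac14\sum_{j=1}^Nj^3=\frac{W_N^2}4 .
$$

Here we used $\sum_{j=6}^8(2j^2+j)=319\ge\sum_{j=1}^5j^3$. Since $A_j^2\ge W_j^2-2W_jS_N$, part (b) yields

$$
S_N\ge\frac q8\sum_{j=6}^N\frac{A_j^2}j\ge\frac q8\Big(\frac{W_N^2}4-2W_NS_N\Big).
$$

Thus $S_N/W_N\ge qW_N/(32+8qW_N)$, and the claim follows from $W_N\ge N^2/2$. ∎

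By part (a), the ratios $t_j=D_j/A_j$ lie in $(0,1]$. The squared steps in the cycle will enter the analysis with the coefficients

$$
C_j=(1-q)b_jD_j\Big(\frac{b_j}{t_j}-\frac1{t_{j+1}}+2\Big).
$$

**Lemma 3.2.** *Let $0<q\le1/4$, $N\ge8$ and $6\le j<N$. Then $C_j\le15j$. If $qN^2\le2$, then $C_j\le-j/8$, and $A_i\ge\frac56W_i$ for $6\le i\le N$.*

*Proof.* By (3.3), $D_j\ge D_{j+1}-qA_{j+1}$. Together with (3.4) and Lemma 3.1, this gives

$$
\begin{aligned}
\frac{C_j}{(1-q)b_j}&=b_jA_j-\frac{A_{j+1}D_j}{D_{j+1}}+2D_j\le A_j-A_{j+1}+\frac{qA_{j+1}^2}{D_{j+1}}+2D_j\\
&\le3D_j+7(j+1)\le15j .
\end{aligned}
$$

The first claim follows because $0<(1-q)b_j\le1$.

Now let $qN^2\le2$. Induction in (3.3), using $A_i\le W_i$, gives $D_i\le qiW_i/6$. Hence $D_i\le(i+1)/6$ for $i\le N$. It follows that $S_{i-1}\le W_i/6$, and so $A_i\ge\frac56W_i$. By (3.4),

$$
1\le\frac{A_{i+1}}{A_i}\le1+\frac{12}{5i}.
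$$

Dividing (3.3) by $A_{i+1}$, we find that $t_6=q$ and, for $6\le i<N$,

$$
t_{i+1}=q+\sigma_it_i,\qquad\text{where}\quad \sigma_i=(1-q)b_i\frac{A_i}{A_{i+1}}\in\Big[\frac{i-5}{i+3},\frac{i-5}i\Big].
$$

The lower bound on $\sigma_i$ uses $q(i+3)\le2(N+2)/N^2\le3/5$. A second induction gives

$$
q(i+3)/9\le t_i\le qi/6,\qquad 6\le i\le N.
$$

Consequently $t_{j+1}/t_j=q/t_j+\sigma_j\le1+4/j$ and $2t_{j+1}\le2/(3j)$, so that

$$
1-b_j\frac{t_{j+1}}{t_j}-2t_{j+1}\ge1-\Big(1-\frac5j\Big)\Big(1+\frac4j\Big)-\frac2{3j}=\frac{j+60}{3j^2}.
$$

Finally, $(1-q)b_jD_j=A_{j+1}(t_{j+1}-q)$, and therefore

$$
-C_j=A_{j+1}\Big(1-\frac q{t_{j+1}}\Big)\Big(1-b_j\frac{t_{j+1}}{t_j}-2t_{j+1}\Big)\ge\frac{5j^2}{12}\cdot\frac{j-5}{j+4}\cdot\frac{j+60}{3j^2}.
$$

Since $(j-5)(j+60)\ge j(j+4)$ for $j\ge6$, the right-hand side is at least $5j/36\ge j/8$. ∎

We can now describe the effect of one cycle.

**Theorem 3.3.** *Suppose that Assumptions A.1–A.2 hold. Let $N\ge8$, $0<\alpha\le1/(4\mu)$ and $\nu=\alpha\mu N^2$, and let $(x_+,\Gamma)$ be given by (2.3)–(2.4). There is a number $\theta\in[\nu/(64+8\nu),1]$ such that*

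$$
\psi(x_+)\le(1-\theta)\psi(x)+\nu\max\{15,\alpha L\}\,\Gamma. \tag{3.5}
$$

*If, in addition, $\alpha L\le1/2$ and $\nu\le2$, then*

$$
\psi(x_+)\le(1-\theta)\psi(x)-\frac\nu8\,\Gamma. \tag{3.6}
$$

*Proof.* Let $q=\alpha\mu$ and $r_j=z_j-x^\star$. Fix $j$, and abbreviate $t=t_j$, $r=r_{j+1}$, $s=s_j$, $d=b_js_{j+1}$ and $G=\nabla\phi(y_j)$. Then $z_j-y_j=s-d=-\alpha g_j$. Assumption A.1 gives

$$
\begin{aligned}
\phi(z_j)&\le\phi(y_j)+G^T(s-d)+\frac1{2\alpha}\|s-d\|^2+\frac{\alpha(\alpha L-1)}2\|g_j\|^2,\\
\phi(y_j)&\le\phi(z_{j+1})+G^Td-\frac\mu2\|d\|^2,\\
\phi(y_j)&\le\phi^\star+G^T(r+d)-\frac\mu2\|r+d\|^2 .
\end{aligned}
$$

We add these inequalities with the nonnegative weights $1$, $1-t$ and $t$. The terms containing $G$ sum to $G^T(s+tr)$. By A.2 and Young's inequality,

$$
G^T(s+tr)\le\frac1\alpha(d-s)^T(s+tr)+\frac{t\bar\epsilon_g^2}{2\mu}+\frac\mu{2t}\|s+tr\|^2 .
$$

We now multiply by $\alpha$ and expand the squares. The terms in $\|r\|^2$ and in $d^Ts$ cancel, leaving

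$$
\begin{aligned}
\frac\alpha{2\mu}\big[\psi(z_j)-(1-t)\psi(z_{j+1})\big]\le{}&(1-q)\Big[t\,r^Td+\frac12\|d\|^2\Big]-(t-q)\Big[r^Ts+\frac1{2t}\|s\|^2\Big]\\
&+\frac{\alpha^2(\alpha L-1)}2\|g_j\|^2 .
\end{aligned}
$$

Multiply by $A_j$, and use $r=r_j-s_j$ and $A_j(t_j-q)=(1-q)b_{j-1}D_{j-1}$. This gives

$$
\begin{aligned}
\frac\alpha{2\mu}\big[A_j\psi(z_j)-(A_j-D_j)\psi(z_{j+1})\big]\le{}&(1-q)b_jD_j\Big[r_{j+1}^Ts_{j+1}+\frac{b_j}{2t_j}\|s_{j+1}\|^2\Big]\\
&-(1-q)b_{j-1}D_{j-1}\Big[r_j^Ts_j+\Big(\frac1{2t_j}-1\Big)\|s_j\|^2\Big]\\
&+\frac{\alpha^2(\alpha L-1)}2A_j\|g_j\|^2 .
\end{aligned}
$$

We sum over $j=6,\dots,N$. Since $D_5=0$ and $s_{N+1}=0$, all inner products cancel. By (3.4), the brackets on the left sum to $\sum_jw_j\psi(z_j)-(W_N-S_N)\psi(x)$. Setting $\theta=S_N/W_N$ and using the convexity of $\psi$, we conclude that

$$
\psi(x_+)\le(1-\theta)\psi(x)+\frac{\nu}{N^2W_N}\Big[(\alpha L-1)\sum_{j=6}^NA_j\|g_j\|^2+\sum_{j=6}^{N-1}\frac{C_j}{\alpha^2}\|s_{j+1}\|^2\Big].
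$$

Lemma 3.1(c) gives the range of $\theta$. The bounds $0<A_j\le W_j\le j^2$ and $C_j\le15j$ give (3.5). Under the additional conditions, Lemma 3.2 gives $(\alpha L-1)A_j\le-j^2/8$ and $C_j\le-j/8$, which proves (3.6). ∎

Inequality (3.5) places no restriction on $\alpha L$ or on the length of the cycle. It shows that accepted cycles make progress toward the exact neighborhood even when the steplength is wrong. This progress survives a reduction of the steplength, which is why backtracking will not cost a logarithmic factor in the rate.

### 3.2. Backtracking Analysis

We begin with the initialization. Suppose that $E\ge\bar\epsilon_g$. The quantity $\Delta$ in (2.2) differs by at most $2E$ from $\|\nabla\phi(x_0+lu)-\nabla\phi(x_0)\|$, which lies in $[\mu l,Ll]$. The search therefore stops no later than the first $l$ with $\mu l\ge6E$, and Step 1 uses at most

$$
3+\log_2\max\{1,6E/\mu\} \tag{3.7}
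$$

evaluations. At termination $2E\le\Delta/2$, so $2\mu l/3\le\Delta\le2Ll$. Hence

$$
\frac1{12L}\le\alpha_0\le\frac1{4\mu}. \tag{3.8}
$$

The next lemma shows that a phase with sufficiently long cycles can end only inside the target neighborhood.

**Lemma 3.4.** *Suppose that Assumptions A.1–A.2 hold and that $E\ge\bar\epsilon_g$. If a phase with $N^2\ge12\kappa$ terminates, then its final point $p$ satisfies $\psi(p)\le0$.*

*Proof.* Let $\nu=\alpha\mu N^2$, and note that $\alpha L\le\nu/12$. By (3.8), Theorem 3.3 applies to every cycle. Also by (3.8), $\nu\ge1$ at the start of the phase and $\nu=\alpha_0\mu<1$ at its end. We prove that, throughout the phase,

$$
\psi(x)\le\begin{cases}2160\,\nu^2T&\text{if }\nu\ge2,\\ T/8&\text{if }1\le\nu<2,\\ 0&\text{if }\nu<1.\end{cases} \tag{3.9}
$$

This holds initially, since $\psi(x_0)\le3E^2=T/8$ by (3.2). Assume that it holds before a cycle, and use primes for the updated quantities. Observe that $\theta\ge1/72$ whenever $\nu\ge1$. In a rejected cycle we write $\lambda=T/\Gamma\in(0,1)$.

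**Case 1: $\nu\ge2$.** By (3.5), $\psi(x_+)\le(1-\theta)\psi(x)+15\nu^2\Gamma$. If the cycle is accepted, then

$$
\psi(x')\le(2130+15)\nu^2T=2160\,\nu^2T'.
$$

If it is rejected, then $\nu'=\nu/2\ge1$ and $T'=2^{19}T$. By convexity,

$$
\psi(x')\le(1-\lambda\theta)\psi(x)+15\nu^2\lambda\Gamma\le2175\,\nu^2T\le\frac{(\nu')^2T'}{32}.
$$

This implies (3.9), whether $\nu'\ge2$ or $\nu'<2$.

**Case 2: $1\le\nu<2$.** By (3.6), $\psi(x_+)\le(1-\theta)\psi(x)-\Gamma/8$. If the cycle is accepted, then $\psi(x')\le\frac{71}{72}\cdot\frac T8\le\frac{T'}8$. If it is rejected, then $\nu'<1$ and

$$
\psi(x')\le(1-\lambda\theta)\psi(x)-\frac{\lambda\Gamma}8\le\frac T8-\frac T8=0 .
$$

**Case 3: $\nu<1$.** Here $\psi(x)\le0$, and (3.6) gives $\psi(x_+)\le0$. The new iterate lies on the segment between these two points, so $\psi(x')\le0$.

Thus (3.9) holds at the end of the phase, where it reads $\psi(p)\le0$. ∎

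We now state the main result.

**Theorem 3.5.** *Suppose that Assumptions A.1–A.2 hold and that the number $E$ in (2.1) satisfies $E\ge\bar\epsilon_g$. Then the outputs of Algorithm 1 satisfy*

$$
\phi(\bar x_k)-\Big[\phi^\star+\frac{\bar\epsilon_g^2}{2\mu}\Big]\le(64\kappa)^{10}\,\frac{E^2}L\,\exp\Big(-\frac{k}{10^4\sqrt\kappa}\Big),\qquad k=0,1,\dots \tag{3.10}
$$

*If $\phi(x_0)-\phi^\star\ge2\bar\epsilon_g^2/\mu$, then the default $\epsilon_U=0$ satisfies the hypothesis on $E$, and for this choice $E^2/L\le\frac92(\phi(x_0)-\phi^\star)$.*

*Proof.* Let $M$ be the smallest power of two with $M\ge8$ and $M^2\ge12\kappa$. Then $M\le8\sqrt\kappa$. Consider the values of $N$, $p$, $\hat x$, $\gamma$ and $\delta$ that define $\bar x_k$. Since $\gamma\le\|g(x_0)\|\le E$, inequality (3.2) gives

$$
\psi(\hat x)\le3E\gamma. \tag{3.11}
$$

**Case 1: $N>M$.** The point $p$ was produced by a completed phase with cycle parameter $N/2\ge M$. Hence $\psi(p)\le0$ by Lemma 3.4. If $\|p-\hat x\|\le\delta$, then $\bar x_k=p$ and we are done.

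Otherwise $\bar x_k=(1-\lambda)\hat x+\lambda p$, where $\lambda=\delta/\|p-\hat x\|$. By (3.8) we have $\alpha_0\mu N^2\ge1$, and so

$$
\mu^2\lambda\|p-\hat x\|^2\ge\mu^2\delta^2\ge3E\gamma\ge\psi(\hat x).
$$

It follows from (3.1) that

$$
\psi(\bar x_k)\le(1-\lambda)\big[\psi(\hat x)-\mu^2\lambda\|p-\hat x\|^2\big]+\lambda\psi(p)\le0 .
$$

In this case, therefore, the left-hand side of (3.10) is nonpositive.

**Case 2: $N\le M$.** We show that $\gamma$ is small. Let $a$ be the largest number of cycles accepted in any one phase so far. Each phase contains at most $2\log_2M$ rejected cycles and at most one unfinished cycle. The values of $N$ used so far sum to less than $2M$. Hence

$$
k\le2M(a+2\log_2M+1). \tag{3.12}
$$

Within a phase, rejections multiply $T$ by at most $(2^{19})^{2\log_2M}=M^{38}$ in total. If $a\ge1$, the $a$-th accepted cycle of a phase therefore has $\Gamma\le24E^2M^{38}\rho^{a-1}$. On the other hand, the term $j=N$ in (2.4) shows that every completed cycle has $\Gamma\ge\gamma^2/M^2$. Writing $\omega=\sqrt{\gamma/E}\le1$, we obtain

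$$
\omega^4\le24M^{40}\rho^{a-1}.
$$

This also holds trivially if $a=0$. We now use (3.12), together with $24\le M^3$ and $\rho^{-2\log_2M-2}\le M$, to get

$$
\omega\le M^{11}\rho^{k/(8M)}\le M^{11}\exp\Big(-\frac k{1152M}\Big). \tag{3.13}
$$

It remains to bound the effect of moving from $\hat x$ to $\bar x_k$. We have $\|\bar x_k-\hat x\|\le\delta$ and $\|\nabla\phi(\hat x)\|\le2E$. By (3.8), $\mu\delta\le M^2\omega E/2$. Smoothness and (3.11) then give

$$
\psi(\bar x_k)\le\psi(\hat x)+4E\mu\delta+\kappa\mu^2\delta^2\le\Big(3+2M^2+\frac{\kappa M^4}4\Big)\omega E^2\le M^6\omega E^2 .
$$

We divide by $2\mu=2L/\kappa$ and apply (3.13) and $\kappa\le M^2$. The result is

$$
\frac{\psi(\bar x_k)}{2\mu}\le M^{19}\,\frac{E^2}L\exp\Big(-\frac k{1152M}\Big),
$$

which implies (3.10) because $M\le8\sqrt\kappa$.

For the last assertion, the condition on $x_0$ gives $\|\nabla\phi(x_0)\|\ge2\bar\epsilon_g$. Hence $\bar\epsilon_g\le\|g(x_0)\|\le\frac32\|\nabla\phi(x_0)\|$. The claim follows from $\|\nabla\phi(x_0)\|^2\le2L(\phi(x_0)-\phi^\star)$. ∎

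The proof exhibits two possible behaviors. Either the smallest computed gradient tends to zero at the accelerated rate, or the output enters the optimal neighborhood after finitely many evaluations and stays there. The method does not need to know which occurs.

In the setting of the last assertion of the theorem, and for $\varepsilon\in(0,1/2]$, the accuracy

$$
\phi(\bar x_k)-\phi^\star\le\frac{\bar\epsilon_g^2}{2\mu}+\varepsilon\big(\phi(x_0)-\phi^\star\big) \tag{3.14}
$$

is reached after $O(\sqrt\kappa\log(\kappa/\varepsilon))$ evaluations, in addition to those counted in (3.7).

If nothing is known about either $x_0$ or $\bar\epsilon_g$, one can run Algorithm 1 for $i=1,2,\dots$, with $\epsilon_U=2^i$ and a total budget of $2^i$ evaluations, and report the output of the last completed run. For all large $i$ we have $E=2^i\ge\bar\epsilon_g$, and the initialization takes $O(i)$ evaluations. The last completed run accounts for at least a quarter of all evaluations. Theorem 3.5 then gives the same neighborhood and the asymptotic rate $\exp(-\Omega(k/\sqrt\kappa))$ from every starting point, with no other input.

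The theorem also applies to derivative-free optimization. Suppose that $g$ is the forward difference gradient, with interval $h$, of a function $f$ satisfying $|f-\phi|\le\bar\epsilon_f$. Then A.2 holds with $\bar\epsilon_g=\sqrt n\,(Lh/2+2\bar\epsilon_f/h)$. Any fixed $h$ is allowed, and the choice $h=2\sqrt{\bar\epsilon_f/L}$ gives the limiting accuracy $2n\kappa\bar\epsilon_f$. Each gradient costs $n+1$ function evaluations, and backtracking adds nothing to the error caused by differencing.

### 3.3. Optimality of the Bounds

We now show that a method cannot do substantially better in high dimension, even if it knows all the constants and receives exact function values. The proof adds one hidden direction to the classical tridiagonal construction; see [11].

**Theorem 3.6.** *Let $L>\mu>0$, $\bar\epsilon_g>0$, $R>0$, $k\ge1$ and $n\ge2k+3$. Consider a deterministic method that starts at $x_0=0$, evaluates $\phi$ and $g$ at $k$ points, and returns $\bar x$. There exist a quadratic $\phi$ and an approximate gradient $g$ satisfying A.1–A.2 such that*

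$$
\phi(x_0)-\phi^\star=\frac{\bar\epsilon_g^2}{2\mu}+R
\qquad\text{and}\qquad
\phi(\bar x)-\phi^\star\ge\frac{\bar\epsilon_g^2}{2\mu}+\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}R .
$$

*Proof.* Let $m=k+1$ and $\chi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Define the symmetric $m\times m$ matrix $H$ by

$$
\xi^TH\xi=\mu\|\xi\|^2+\frac{L-\mu}4\sum_{i<m}(\xi_i-\xi_{i+1})^2 .
$$

Then $\mu I\preceq H\preceq LI$. Let $\xi^\star_i=c(\chi^i+\chi^{2m+1-i})$, with $c>0$ chosen so that $\xi^{\star T}H\xi^\star=2R$. We have $\chi+1/\chi=2+4/(\kappa-1)$, and the formula for $\xi_i^\star$ takes equal values at $i=m$ and $i=m+1$. Hence entries $2,\dots,m$ of $H\xi^\star$ vanish. Its first entry $\zeta$ satisfies $\zeta\xi_1^\star=2R$.

Given orthonormal vectors $a_0,\dots,a_m\in\mathbb R^n$, write $\xi_i=a_i^Tx$ for $1\le i\le m$, and define

$$
Q(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_{i<m}(\xi_i-\xi_{i+1})^2-\zeta\xi_1,\qquad \phi(x)=Q(x)-\bar\epsilon_g\,a_0^Tx,\qquad g=\nabla Q .
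$$

Assumptions A.1–A.2 hold. For $x$ orthogonal to $a_0$,

$$
\phi(x)-\phi^\star\ge\frac{\bar\epsilon_g^2}{2\mu}+\frac12(\xi-\xi^\star)^TH(\xi-\xi^\star), \tag{3.15}
$$

with equality at $x=0$.

We choose the vectors while the method runs, treating $\bar x$ as query number $m$. When query $i$ is made, we choose $a_i$ orthogonal to $a_1,\dots,a_{i-1}$ and to the first $i$ queries. At that query the coordinates $\xi_i,\dots,\xi_m$ vanish, so $Q$ and $\nabla Q$ are determined by $a_1,\dots,a_i$. We return these as the answers. At the end we choose $a_0$ orthogonal to all queries and to $a_1,\dots,a_m$, which is possible because $n\ge2m+1$. Then $\phi=Q$ at every query, so all the answers are correct.

At $\bar x$ we have $\xi_m=0$. Let $\tilde\xi$ be $\xi^\star$ with its entries reversed. By symmetry, the only nonzero entry of $H\tilde\xi$ is the last, which equals $\zeta$, and $\tilde\xi^TH\tilde\xi=2R$. The Cauchy–Schwarz inequality gives

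$$
(\xi-\xi^\star)^TH(\xi-\xi^\star)\ge\frac{\big((\xi-\xi^\star)^TH\tilde\xi\big)^2}{2R}=\frac{(\zeta\xi_m^\star)^2}{2R}=2R\Big(\frac{\xi_m^\star}{\xi_1^\star}\Big)^2 .
$$

Since $\xi_m^\star/\xi_1^\star=\chi^{k}(1+\chi)/(1+\chi^{2k+1})\ge\chi^k$, the result follows from (3.15). ∎

Thus no deterministic guarantee that is independent of the dimension can have a limiting error below $\bar\epsilon_g^2/(2\mu)$. For $\kappa\ge4$ we have $\chi^{2k}\ge e^{-5k/\sqrt\kappa}$. Taking $R\ge3\bar\epsilon_g^2/(2\mu)$, we see that (3.14) requires at least $\frac15\sqrt\kappa\ln(3/(4\varepsilon))$ evaluations. Apart from its initialization, Algorithm 1 is therefore optimal up to an absolute constant whenever $\kappa\ge4$ and $\varepsilon\le1/\kappa$.

## 4. Final Remarks

We have shown that a method can adapt to unknown curvature in the presence of bounded gradient errors without losing any limiting accuracy and without losing acceleration. Compared with (1.1), the dependence of the rate on $\kappa$ is reduced to $\sqrt\kappa$, the factor $1/\beta^2$ is replaced by its optimal value $1$, and the term proportional to $\kappa(\epsilon_A+\bar\epsilon_f)$ disappears.

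These gains are proved for Algorithm 1 and not for the Armijo iteration analyzed in [2]. Our convergence is $R$-linear, whereas (1.1) is a $Q$-linear statement. The numerical constants in (3.10) are large and were chosen to keep the proofs short, and we make no claim about practical performance. The lower bound concerns high dimensions, so it does not exclude better accuracy for methods that make further use of function values when $n$ is fixed. We leave open whether the additive cost $O(\sqrt\kappa\log\kappa)$ can be removed.
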